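# UNBIASED CURVES AND EXACT RATES IN DIVERGENCE-BASED KERNEL REGRESSION FOR MULTINOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the multinomial regression curves that are smoothed without bias by minimizing a localized power divergence or, more generally, any smooth $f$-divergence. They are the linear curves, the logit-linear curves and certain even powers of cosines. With $r$ categories, exactly $r+1$ power divergences have a nonconstant unbiased curve. For every other curve, the best order of bias over all $f$-divergences is $h^2$, $h^4$ or $h^6$, and the curves of each order are identified. The resulting rates of mean squared error are $n^{-4/5}$, $n^{-8/9}$, $n^{-12/13}$ and, for the unbiased curves, $n^{-1}$. A single data-based algorithm attains all four rates. For binomial data, the results characterize the identity, logit and arcsine links.

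KEYWORDS: Nonparametric regression; Multinomial data; Power-divergence measure; $f$-divergence; Saturation; Circular design.

## 1 Introduction

This paper studies the bias of kernel smoothers for multinomial data. A trial at covariate $x\in[0,1]$ falls into one of $r\ge2$ categories with probabilities $\mathbf p(x)=(p_1(x),\ldots,p_r(x))^\top$. We observe the relative frequencies $\bar{\mathbf Y}_i$ in $N$ trials at each of $K$ equispaced covariates $x_i$, and we wish to estimate $\mathbf p$ from these $n=NK$ trials.

Okumura and Naito [14] localized the power divergence of Cressie and Read [5] with a kernel $\phi_h(\cdot)=\phi(\cdot/h)/h$. They obtained the estimators

$$\hat p_{j,\lambda}(x;h)\propto\Big\{\sum_{i=1}^K\phi_h(x_i-x)\bar Y_{ij}^{\lambda+1}\Big\}^{1/(\lambda+1)},\tag{1}$$

normalized to sum to one. The leading smoothing bias of (1) is proportional to $h^2(p_j''+\lambda\eta_j)$, where

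$$\ell_j=\frac{p_j'}{p_j},\qquad I=\sum_{j=1}^rp_j\ell_j^2,\qquad \eta_j=p_j(\ell_j^2-I).$$

Their choice of $(\lambda,h)$ rests on this term. In Section 4.2 of [14] they remark that, for a logit-linear curve, the optimal $\lambda$ is $-1$ and their optimal bandwidth does not exist. In fact the smoothing bias then vanishes for every $h$, as it does for a linear curve when $\lambda=0$.

One might expect each $\lambda$ to have its own parametric model on which there is no smoothing bias. We ask whether this is so, and whether another divergence could supply further models. Both answers are negative. A nonconstant unbiased curve exists exactly when $\lambda$ belongs to the finite set

$$\Lambda_r=\{0,-1\}\cup\Big\{-1+\frac1{2k}:k=1,\ldots,r-1\Big\},$$

and no smooth $f$-divergence adds a curve to the list. We also find how small the bias can be made for each remaining curve.

Several ingredients are known. Divergence-minimizing means were studied by Ben-Tal et al. [4] and Amari [1], and a closely related power-mean smoother was used for compositional data by Tsagris et al. [17]. A smooth $f$-divergence agrees to third order with a power divergence (Amari and Nagaoka [2]), a fact recently used for barycenters by Tang et al. [16]. The solutions of $p_j''+\lambda\eta_j=0$ are the $\alpha$-geodesics of the simplex with $\alpha=-1-2\lambda$; see Bauer et al. [3] and the references there. These facts concern the $h^2$ term, whereas our question is decided by the $h^4$ and $h^6$ terms.

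The cosine curves correspond to isometric embeddings of the Euclidean plane into finite-dimensional $L^p$ spaces. Lyubich [11] showed that such embeddings require an even exponent, and their relation to designs is treated by Reznick [15] and Lyubich and Vaserstein [12]. What is new here is that the smoothing problem forces this structure. Local likelihood methods are also unbiased on a parametric model (Fan et al. [7], Hjort and Jones [8], Eguchi and Copas [6]), but there the model is put in by the user. Estimator (1) fits only a local constant.

Section 2 defines the estimators, and Section 3 gives the classification and the rates. Section 4 treats the choice of smoothing parameters. Section 5 applies the results to two and three categories, and Section 6 contains some comments. All proofs are in the Appendix.

## 2 Kernel Estimator

### 2.1 Criterion

Let $\mathcal S$ be the set of positive probability vectors. A *generator* is a function $f\in C^\infty(0,\infty)$ with $f''>0$, normalized by $f(1)=f'(1)=0$ and $f''(1)=1$. The normalization does not affect the minimizers below. Put $D_f(\mathbf y,\boldsymbol\beta)=\sum_j\beta_jf(y_j/\beta_j)$ and

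$$\hat{\mathbf p}_f(x;h)=\arg\min_{\boldsymbol\beta\in\mathcal S}\sum_{i=1}^K\phi_h(x_i-x)D_f(\bar{\mathbf Y}_i,\boldsymbol\beta).$$

By Lemma 1, the minimizer exists and is unique when the counts are positive. Otherwise any probability vector may be used, for example the Nadaraya–Watson estimate. The noise-free version is

$$\mathbf p_f(x;h)=\arg\min_{\boldsymbol\beta\in\mathcal S}\int\phi(t)D_f(\mathbf p(x+ht),\boldsymbol\beta)\,dt.$$

We call $\mathbf p_f(x;h)-\mathbf p(x)$ the *smoothing bias*. We say that $f$ *reproduces* $\mathbf p$ if this bias is zero whenever $[x-h,x+h]\subset[0,1]$.

### 2.2 Family of Estimators

It is convenient to describe $f$ by $\psi(z)=e^zf'(e^z)-f(e^z)$. Since $\psi'(z)=e^{2z}f''(e^z)$, generators correspond one-to-one to smooth functions with $\psi(0)=0$, $\psi'(0)=1$ and $\psi'>0$. The generator $f_\lambda$ of the power divergence, which gives (1), corresponds to

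$$\psi_\lambda(z)=\frac{e^{(\lambda+1)z}-1}{\lambda+1},\qquad\psi_{-1}(z)=z.$$

The *index* of a general $f$ is $\lambda=\psi''(0)-1$. With this index we can write

$$\psi=G\circ\psi_\lambda,\qquad G(w)=w+\kappa_3w^3+\kappa_4w^4+\cdots,\tag{2}$$

where the series is the Taylor expansion at zero.

We shall need one family besides the power divergences. Let $f_\lambda^*$ be the generator with

$$G(w)=w+\kappa w^3+\kappa^2w^5,\qquad\kappa=\frac{(\lambda+1)(2\lambda+1)}{18}.$$

The last term serves only to make $G'$ positive everywhere.

## 3 Theoretical Performance

### 3.1 Reproduced Curves

Fix $0<\delta<1/2$ and put $J=[\delta,1-\delta]$, $\mu_k=\int t^k\phi(t)dt$ and $R(\phi)=\int\phi^2$. We call $\mathbf p$ a *$\lambda$-geodesic* if

$$p_j''+\lambda\eta_j=0,\qquad j=1,\ldots,r.\tag{3}$$

**ASSUMPTION 1** The trials are independent and $x_i=(i-1/2)/K$. The $N$ trials of group $i$ have covariates within $1/(2K)$ of $x_i$, with mean $x_i$. As $n\to\infty$, $K=o(N)$ and $N=o(K^3)$.

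**ASSUMPTION 2** The kernel $\phi$ is a continuous symmetric density that is positive on $(-1,1)$ and zero elsewhere.

**ASSUMPTION 3** The curve $\mathbf p:[0,1]\to\mathcal S$ is infinitely differentiable and is not constant on $J$. If it satisfies (3) on $J$, then it does so on $[0,1]$.

Assumption 1 covers replicated designs. It also covers finer equispaced designs, including those with one trial per covariate, after adjacent covariates are pooled. The last condition of Assumption 3 only excludes a change of type outside $J$, and it is automatic for analytic curves.

**Theorem 1** *Under Assumptions 2 and 3, the following are equivalent.*

(a) *For some generator, the smoothing bias is $o(h^6)$ as $h\to0$ at every $x\in J$.*

(b) *Some $f_\lambda$ reproduces $\mathbf p$.*

(c) *The curve has one of the following forms, which is reproduced at the stated value of $\lambda$.*

- (i) $p_j(x)=\alpha_j+\beta_jx$, *with $\lambda=0$.*
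- (ii) $p_j(x)\propto\exp(\alpha_j+\beta_jx)$, *with $\lambda=-1$.*
- (iii) $p_j(x)=c_j\cos^{2k}(\omega x-\theta_j)$, *with $\lambda=-1+1/(2k)$. Here $k$ is a positive integer, $\omega>0$, $c_j>0$, $|\omega x-\theta_j|<\pi/2$ on $[0,1]$, and*

$$\sum_{j=1}^rc_j=4^k\Big/\binom{2k}{k},\qquad\sum_{j=1}^rc_je^{2\mathrm i\nu\theta_j}=0\quad(\nu=1,\ldots,k).\tag{4}$$

*Curves of form* (iii) *exist if and only if $k\le r-1$. In cases* (ii) *and* (iii), *the stated $f_\lambda$ is the only analytic generator that reproduces $\mathbf p$.*

Condition (4) says that the points $e^{2\mathrm i\theta_j}$ form a weighted $k$-design on the circle. By the last assertion, exactly $r$ analytic generators reproduce a nonlinear curve, and all of them give power divergences.

### 3.2 Orders of Bias and Rates of Convergence

Define the *order* $d(\mathbf p)$ as the supremum of those $s$ for which some generator has smoothing bias $O(h^s)$ at every $x\in J$. Let $m$ be the number of distinct functions among $\ell_1,\ldots,\ell_r$. This is the number of categories left after those with proportional probabilities are merged.

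**Theorem 2** *Under Assumptions 2 and 3, $\mathbf p$ is a $\lambda$-geodesic for at most one $\lambda$, and its order is as follows.*

| Curve | $d(\mathbf p)$ | Attained by |
|---|---|---|
| not a geodesic | $2$ | every $f$ |
| $\lambda$-geodesic with $m\ge3$, not listed in Theorem 1 | $4$ | $f_\lambda$ and $f_\lambda^*$ |
| $\lambda$-geodesic with $m=2$, not listed in Theorem 1 | $6$ | $f_\lambda^*$ |
| listed in Theorem 1 | $\infty$ | $f_\lambda$ |

All four cases occur. Indeed, (3) can be solved locally for any initial position and velocity, and it is invariant under affine changes of $x$. A nonconstant solution with $\lambda\notin\Lambda_r$ is never listed in Theorem 1.

Although (2) has infinitely many free coefficients, they cannot remove the $h^6$ term in the third case. The part of that term which survives is a nonzero multiple of $\lambda^2(\lambda+1)^2(2\lambda+1)$; see (9).

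We measure accuracy at the design points in $J$. Put

$$\|\mathbf u\|_K^2=\frac1K\sum_{x_i\in J}|\mathbf u(x_i)|^2,\qquad\mathcal R_n(f,h)=E\|\hat{\mathbf p}_f(\cdot;h)-\mathbf p\|_K^2.$$

Let $\rho_n(d)=n^{-2d/(2d+1)}$ and $\rho_n(\infty)=n^{-1}$.

**Theorem 3** *Suppose that Assumptions 1–3 hold, and let $d=d(\mathbf p)$. The generators in Theorem 2 satisfy $\mathcal R_n(f,h)=O(\rho_n(d))$, with $h=n^{-1/(2d+1)}$ if $d<\infty$ and $h=\delta$ if $d=\infty$. If $d<\infty$, then every generator $f$ satisfies*

$$\liminf_{n\to\infty}\ \rho_n(d)^{-1}\inf_{0<h\le1/\log n}\mathcal R_n(f,h)>0.$$

The bias adjustment of [14] changes (1) by $O(1/N)=o(n^{-1/2})$. It therefore affects neither this theorem nor the next.

## 4 Choice of Smoothing Parameters

### 4.1 Optimal Parameters

The optimal bandwidth of [14] is undefined precisely on the geodesics. For the curves of Theorem 1, a fixed bandwidth can be used. For the other geodesics, we now find the optimal parameters of (1), allowing $\lambda$ to depend on $n$. Put

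$$T=\sum_jp_j\ell_j^3,\qquad \boldsymbol\eta=(\eta_1,\ldots,\eta_r)^\top,\qquad V=\int_J\sum_jp_j(1-p_j)\,dx.$$

For a $\lambda_0$-geodesic, define

$$\chi=\frac{\lambda_0(\lambda_0+1)(2\lambda_0+1)}{12},\qquad\theta^*=\frac{\int_JT\boldsymbol\eta^\top\mathbf p'}{\int_J|\boldsymbol\eta|^2},\qquad A=\mu_4^2\chi^2\int_J|T\mathbf p'-\theta^*\boldsymbol\eta|^2.$$

**Theorem 4** *Under Assumptions 1–3, let $\mathbf p$ be a $\lambda_0$-geodesic not listed in Theorem 1, and let $L>|\lambda_0|$. Then $A>0$ and*

$$\inf_{|\lambda|\le L,\ 0<h\le1/\log n}\mathcal R_n(f_\lambda,h)\sim\frac98(8A)^{1/9}\Big(\frac{VR(\phi)}n\Big)^{8/9}.$$

*The infimum is asymptotically attained at*

$$h_{\rm opt}=\Big(\frac{VR(\phi)}{8An}\Big)^{1/9},\qquad\lambda_{\rm opt}=\lambda_0+\frac{2\mu_4\chi\theta^*}{\mu_2}h_{\rm opt}^2.$$

Thus moving $\lambda$ with $h$ can improve the constant but never the rate. On curves of order 6, the generator $f^*_{\lambda_0}$ has a faster rate than the optimally tuned estimator (1).

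### 4.2 Hold-out Method

The order of $\mathbf p$ is unknown in practice. We use a penalized hold-out rule of the standard kind (Massart [13]). Suppose that there are two independent samples, each satisfying Assumption 1. In a replicated design they are obtained by halving every group. Put $h_k=2^{-k}\delta$ for integers $0\le k\le\log_2n$.

Algorithm 1: The hold-out estimator $\hat{\mathbf p}_{\rm HO}$

1. From the first sample, compute $\hat{\mathbf p}_{f_\lambda}(\cdot;h_k)$ for $\lambda\in\Lambda_r$, and give it the penalty $k/n$.
2. From the same sample, compute $\hat{\mathbf p}_{f^*_\lambda}(\cdot;h_k)$ for $\lambda\in n^{-1}\mathbb Z$ with $|\lambda|\le\log n$, and give it the penalty $8(\log n)/n$.
3. Select the candidate that minimizes its penalty plus its squared $\|\cdot\|_K$-distance from the relative frequencies of the second sample.

**Theorem 5** *Suppose that Assumptions 1 and 2 hold, and let $\mathbf p_0$ satisfy Assumption 3. There are constants $C,\varepsilon_0>0$ such that, for every true curve $\mathbf p$ with $\varepsilon=\|\mathbf p-\mathbf p_0\|_{C^2[0,1]}\le\varepsilon_0$,*

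$$E\|\hat{\mathbf p}_{\rm HO}-\mathbf p\|_K^2\le C\big\{\rho_n(d(\mathbf p_0))+\varepsilon^{2/5}n^{-4/5}\big\}.$$

Taking $\mathbf p_0=\mathbf p$ shows that all four rates are attained without logarithmic loss. The second term shows that the gain is lost only gradually as $\mathbf p$ moves away from a special curve.

## 5 Applications

First let $r=2$, and put $F_\lambda(P)=\int_{1/2}^P\{v(1-v)\}^\lambda dv$. This family of binomial parameterizations is discussed by Hougaard [9] and Kass [10]. Since

$$\{F_\lambda(p_1)\}''=\{p_1(1-p_1)\}^\lambda(p_1''+\lambda\eta_1),$$

the $\lambda$-geodesics are the curves for which $F_\lambda(p_1(x))$ is affine in $x$. Here $\Lambda_2=\{0,-1,-1/2\}$, and we obtain the following.

**Corollary 1** *Let $r=2$, and suppose that Assumptions 2 and 3 hold. Some generator reproduces $\mathbf p$ if and only if one of*

$$p_1(x),\qquad\log\frac{p_1(x)}{1-p_1(x)},\qquad\arcsin\sqrt{p_1(x)}$$

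*is affine in $x$. If $F_\lambda(p_1(x))$ is affine for some $\lambda\notin\Lambda_2$, the order is 6. Every other curve has order 2.*

For example, suppose that $3p_1^2-2p_1^3$ is affine. Then Pearson's divergence ($\lambda=1$) gives the rate $n^{-8/9}$, the generator $f_1^*$ gives $n^{-12/13}$, and no generator does better in the sense of Theorem 3.

Next let $r=3$. The case $k=1$ of (iii) consists of the curves for which $(\sqrt{p_j})_j$ moves along a great circle at constant speed. There is one further index, $\lambda=-3/4$. For $k=2$, condition (4) makes the $3\times3$ matrix $(\sqrt{c_j}e^{2\mathrm i\nu\theta_j})$, $\nu=0,1,2$, a multiple of a unitary matrix. Hence the $c_j$ are equal and the points $e^{2\mathrm i\theta_j}$ form an equilateral triangle. Up to relabelling, the curves reproduced at $\lambda=-3/4$ are therefore

$$p_j(x)=\frac89\cos^4\Big(\omega x-\theta+\frac{(j-2)\pi}3\Big),\qquad|\omega x-\theta|<\frac\pi6.$$

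## 6 Discussion

We have found all curves that a localized smooth $f$-divergence reproduces, and the best order of bias for all other curves. The results give a reason for choosing the power family in [14]: it already reproduces every curve that any such divergence can reproduce. Leaving the family improves the rate only on geodesics that are essentially binomial.

Our lower bounds are saturation results for this class of estimators. They are not minimax bounds, and they do not apply to higher-order local polynomials or to kernels with negative values. They concern shrinking bandwidths and, except in Theorem 4, a generator that does not depend on $n$. The corresponding classification for several covariates remains open.

## Appendix

We prove the theorems first and collect the lemmas at the end. For an index $\lambda$, put

$$a=\lambda+1,\qquad b=1-2a,\qquad q=\lambda I.$$

We write $A_j\simeq B_j$ if $A_j-B_j$ does not depend on $j$. For a positive vector $\mathbf v$, let $\Sigma(\mathbf v)=\mathrm{diag}(\mathbf v)-\mathbf v\mathbf v^\top/\sum_jv_j$, and abbreviate $\Sigma=\Sigma(\mathbf p(x))$. The null space of these matrices consists of the vectors with $A_j\simeq0$.

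For a generator written as in (2), put

$$W_j(x,t)=\psi_\lambda\Big(\log\frac{p_j(x+t)}{p_j(x)}\Big).$$

Let $E_{kj}(x)$ be the Taylor coefficient of $t^k$ in $G(W_j(x,t))$, and let $\mathbf E_k=(E_{kj})_j$. The function $G$ is applied to vectors coordinatewise.

*Proof of Theorems 1 and 2.* By Lemma 1,

$$|\mathbf p_f(x;h)-\mathbf p(x)|\asymp\Big|\Sigma\int\phi(t)G(\mathbf W(x,ht))\,dt\Big|.\tag{5}$$

The vector on the right has the asymptotic expansion $\sum_{k\ \rm even}\mu_kh^k\Sigma\mathbf E_k$, with $\mu_k>0$. Hence the order attained by $f$ is the least even $k$ for which $E_{kj}\simeq0$ fails somewhere on $J$.

*Step 1: the listed curves.* In cases (i) and (iii), the functions $u_j=p_j^a$ satisfy

$$u_j(x+t)+u_j(x-t)=2\cos(\omega t)u_j(x),$$

with $\omega=0$ in case (i). In case (ii), $\log p_j(x+t)+\log p_j(x-t)\simeq2\log p_j(x)$. In all three cases, therefore,

$$W_j(x,t)+W_j(x,-t)\simeq0.\tag{6}$$

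By (5), $f_\lambda$ reproduces $\mathbf p$. Thus (c) implies (b), which implies (a). The range of $k$ is given in Lemma 4.

*Step 2: the second-order term.* By Lemma 2, $E_{2j}\simeq0$ on $J$ exactly when $\mathbf p$ is a geodesic for the index of $f$. This gives the first row of the table.

The vector $\boldsymbol\eta$ cannot vanish identically on $J$. Otherwise $\ell_j^2\simeq0$, so $\ell_j^4\simeq0$, contrary to Lemma 3. It follows from (3) that a geodesic has only one index.

In Steps 3 and 4, $\mathbf p$ is an unlisted $\lambda$-geodesic and $f$ has index $\lambda$. By Lemma 4, $aq'=ab\lambda T$ does not vanish identically on $J$. In particular, $ab\lambda\ne0$.

*Step 3: the fourth-order term.* Suppose that $E_{4j}\simeq0$ on $J$. Formula (12) and Lemma 3 give $\kappa_4=0$. The polynomial

$$\ell\mapsto\tfrac1{12}aq'\ell+\tfrac32\kappa_3q\ell^2$$

then takes the same value at $m$ distinct points, for each $x\in J$. If $m\ge3$, this forces $aq'=0$ on $J$, a contradiction. This gives the second row.

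*Step 4: the sixth-order term.* Let $m=2$. Call the two scores $\ell_1,\ell_2$, and let $P$ be the total probability of the categories with score $\ell_1$. Then $\ell_1=P'/P$ and $\ell_2=-P'/(1-P)$, and $P'$ never vanishes. With $\sigma=\ell_1+\ell_2$, we have

$$I=-\ell_1\ell_2,\qquad T=\sigma I,\qquad\frac{\sigma^2}I=\frac{(1-2P)^2}{P(1-P)}.$$

Equations (11) give $\sigma'=-a\sigma^2-2I$ and $I'=b\sigma I$. Consequently,

$$\begin{aligned}q'&=bq\sigma,\qquad q''=bq\{(b-a)\sigma^2-2I\},\\ q'''&=bq\sigma\{(b-a)(b-2a)\sigma^2-(8b-4a)I\}.\end{aligned}\tag{7}$$

Write $[B]=(B_1-B_2)/(\ell_1-\ell_2)$. Then $[\ell]=1$, $[\ell^2]=\sigma$ and

$$[\ell^3]=\sigma^2+I,\qquad[\ell^4]=\sigma(\sigma^2+2I),\qquad[\ell^6]=\sigma(\sigma^2+I)(\sigma^2+3I).$$

When $\kappa_4=0$, (12) becomes $[E_4]=q\sigma(ab/12+3\kappa_3/2)$. Here $q\neq0$, and $\sigma$ has at most one zero. In view of Step 3, $E_{4j}\simeq0$ on $J$ if and only if

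$$\kappa_4=0,\qquad\kappa_3=-ab/18.\tag{8}$$

The generator $f_\lambda^*$ satisfies (8), so $d(\mathbf p)\ge6$.

Now let $f$ be any generator of index $\lambda$ satisfying (8). Substituting (7) into (13) gives

$$\frac{[E_6]}\sigma=\kappa_6(\sigma^2+I)(\sigma^2+3I)+\frac52\kappa_5q(\sigma^2+2I)+\frac{abq}{720}X,$$

where

$$\begin{aligned}X={}&4\{(b-a)(b-2a)\sigma^2-(8b-4a)I\}+6aq\\&-5\{b(b-a)\sigma^2-2bI+aq+2ab(\sigma^2+I)\}-20(a+b)q.\end{aligned}$$

Using $2a+b=1$ and $q=-(a+b)I$, we find

$$\begin{aligned}X&=(8a^2-17ab-b^2)\sigma^2+(51a^2+ab-2b^2)I\\&=(8a^2-17ab-b^2)(\sigma^2+2I)-35a\lambda I.\end{aligned}$$

Thus, with $y=\sigma^2/I$ and a constant $c$ depending on $\lambda$ and $\kappa_5$,

$$\frac{[E_6]}{\sigma I^2}=\kappa_6(y+1)(y+3)+c(y+2)+\frac7{144}\lambda^2(\lambda+1)^2(2\lambda+1).\tag{9}$$

The function $y$ takes infinitely many values on $J$. If (9) vanished there, we would obtain successively $\kappa_6=0$, $c=0$ and $ab\lambda=0$, a contradiction. This gives the third row. Every unlisted curve has now been shown to violate (a), so (a) implies (c).

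*Step 5: uniqueness of the generator.* Let $f$ reproduce a curve of form (ii) or (iii). By Step 2, it has the stated index, and so $q\ne0$. By (6), the even Taylor coefficients of $W_j$ do not depend on $j$. Suppose that $\kappa_k$, $k\ge3$, is the first nonzero coefficient in (2).

If $k$ is even, then $0\simeq E_{kj}\simeq\kappa_k\ell_j^k$, contrary to Lemma 3. If $k$ is odd, then $W_j=\ell_jt+qt^2/2+\cdots$ gives

$$0\simeq E_{k+1,j}\simeq\kappa_{k+1}\ell_j^{k+1}+\tfrac k2\kappa_k\lambda I\ell_j^{k-1}.$$

Lemma 3 gives $\kappa_{k+1}=0$. Hence $\ell_j^{k-1}\simeq0$ and $\ell_j^{2k-2}\simeq0$, again contrary to Lemma 3. All the $\kappa_k$ therefore vanish. If $f$ is analytic, then $f=f_\lambda$. ∎

*Proof of Theorem 3.* We use the notation of Lemma 5. At a design point $x\in J$, the weights $w_i$ are symmetric about $x$. Hence, for each $M$ and uniformly in such $x$,

$$\mathbf e(x)=\sum_{k=1}^M\bar\mu_{2k}h^{2k}\mathbf E_{2k}(x)+O(h^{2M+2}),\qquad\bar\mu_k=\sum_iw_i\Big(\frac{x_i-x}h\Big)^k.\tag{10}$$

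The moments $\bar\mu_{2k}\le1$ do not depend on $x$. If $Kh\to\infty$, then $\bar\mu_k\to\mu_k$ and $S_h\sim R(\phi)/(Kh)$.

For the generators in Theorem 2, (10) gives $\Sigma\mathbf e=O(h^d)$ when $d<\infty$, and (6) gives $\Sigma\mathbf e=0$ when $d=\infty$. The upper bounds follow from (14).

For the lower bound, take any sequence $h\le1/\log n$. By passing to subsequences, we may assume that $Kh$ is bounded or tends to infinity. In the first case $S_h\ge1/(2Kh+1)$, so (15) gives $\mathcal R_n\ge c/N$. This is of larger order than $n^{-3/4}$, since $N=o(K^3)$.

In the second case, let $k\le d$ be the least even integer for which $\Sigma\mathbf E_k$ is not identically zero on $J$. By (10) and (15),

$$\mathcal R_n\ge c\{h^{2k}+(nh)^{-1}\}\ge c'\rho_n(d).\qquad∎$$

*Proof of Theorem 4.* We first show that $\boldsymbol\eta$ and $T\mathbf p'$ are linearly independent on $J$. We know that $\boldsymbol\eta$ is not identically zero there. Suppose that $Tp_j'=\theta\eta_j$ for a constant $\theta$. Multiplying by $\ell_j$ and summing gives $TI=\theta T$. Since $I'=bT$, it follows that $(I-\theta)I'=0$. Then $(I-\theta)^2$, and hence $I$, is constant on $J$, and Lemma 4 says that $\mathbf p$ is listed. This contradiction proves independence. We saw in Step 2 that $\chi\ne0$, so $A>0$.

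As before, sequences with $Kh$ bounded can be ignored. For the generator $f_\lambda$, Lemma 2 and smoothness in $\lambda$ give

$$\Sigma\mathbf E_2=\tfrac12(\lambda-\lambda_0)\boldsymbol\eta,\qquad\Sigma\mathbf E_4=-\chi T\mathbf p'+O(|\lambda-\lambda_0|).$$

By (10), uniformly in $|\lambda|\le L$,

$$\Sigma\mathbf e=\tfrac12\bar\mu_2(\lambda-\lambda_0)h^2\boldsymbol\eta-\bar\mu_4\chi h^4T\mathbf p'+O\big(h^2\{|\lambda-\lambda_0|h^2+h^4\}\big).$$

By linear independence, the first two terms together have norm of exact order $|\lambda-\lambda_0|h^2+h^4$. The remainder is therefore relatively negligible, and (15) gives

$$\mathcal R_n(f_\lambda,h)\sim\int_J\big|\tfrac12\mu_2(\lambda-\lambda_0)h^2\boldsymbol\eta-\mu_4\chi h^4T\mathbf p'\big|^2+\frac{VR(\phi)}{nh}$$

along every sequence with $|\lambda|\le L$, $h\le1/\log n$ and $Kh\to\infty$. Minimizing over $\lambda$ leaves $Ah^8+VR(\phi)/(nh)$. Minimizing this over $h$ gives the result. ∎

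*Proof of Theorem 5.* Condition on the first sample. Let $\hat{\mathbf p}_c$ be the candidates, $\gamma_c$ their penalties and $\hat c$ the selected one. Write the second-sample frequencies as $\bar{\mathbf p}+\boldsymbol\xi$ with $E\boldsymbol\xi=0$. By Assumption 1, $\|\bar{\mathbf p}-\mathbf p\|_K^2=O(K^{-4})=o(1/n)$.

Fix a candidate $c_0$, and put

$$L_c=\|\hat{\mathbf p}_c-\bar{\mathbf p}\|_K^2,\qquad Z_c=\sqrt n\,\frac{\langle\boldsymbol\xi,\hat{\mathbf p}_c-\hat{\mathbf p}_{c_0}\rangle_K}{\|\hat{\mathbf p}_c-\hat{\mathbf p}_{c_0}\|_K},$$

with $0/0=0$. Hoeffding's inequality, applied to the individual trials, gives $\Pr(Z_c^2>z)\le2e^{-z}$. By the definition of $\hat c$,

$$\begin{aligned}L_{\hat c}+\gamma_{\hat c}&\le L_{c_0}+\gamma_{c_0}+2n^{-1/2}|Z_{\hat c}|\,\|\hat{\mathbf p}_{\hat c}-\hat{\mathbf p}_{c_0}\|_K\\&\le L_{c_0}+\gamma_{c_0}+\tfrac12(L_{\hat c}+L_{c_0})+4Z_{\hat c}^2/n.\end{aligned}$$

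Moreover,

$$\sum_cE(4Z_c^2/n-\gamma_c)_+\le\frac8n\sum_ce^{-n\gamma_c/4}=O(1/n).$$

Hence the risk of $\hat{\mathbf p}_{\rm HO}$ is at most $C\{E\|\hat{\mathbf p}_{c_0}-\mathbf p\|_K^2+\gamma_{c_0}+1/n\}$.

It remains to choose $c_0$, and we may take $n$ large. Let $d=d(\mathbf p_0)$. If $d=\infty$, use the $f_\lambda$ that reproduces $\mathbf p_0$. If $d=4$ or $6$, use $f_\lambda^*$ with $\lambda$ within $1/n$ of the index of $\mathbf p_0$. If $d=2$, use $f_0^*$.

Rounding the index changes $\mathbf e$ by $O(1/n)$. Replacing $\mathbf p_0$ by $\mathbf p$ changes $\partial_t^2G(W_j)$ by $O(\varepsilon)$. Since the weights are symmetric and $W_j(x,0)=0$, this changes $\mathbf e$ by $O(\varepsilon h^2)$. By (14), the risk of the candidate is at most

$$C\{h^{2d}+\varepsilon^2h^4+(nh)^{-1}\},$$

where $h^{2d}=0$ if $d=\infty$.

Take $h=h_k$ within a factor 2 of $\min\{\delta,n^{-1/(2d+1)},(n\varepsilon^2)^{-1/5}\}$. The last display is then bounded as claimed. The penalty is $k/n=O(1/(nh_k))$ if $d=\infty$, and $o(\rho_n(d))$ otherwise. ∎

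**Lemma 1** *Let $w$ be a probability measure. Let $\mathbf y(t)$ and $\mathbf p^\circ$ be vectors in $\mathcal S$ with all coordinates at least $\epsilon>0$. Then $\int D_f(\mathbf y,\boldsymbol\beta)dw$ has a unique minimizer $\boldsymbol\beta\in\mathcal S$. With $e_j=\int\psi(\log(y_j/p_j^\circ))dw$ and $\varrho=\sup_t|\mathbf y(t)-\mathbf p^\circ|$,*

$$|\boldsymbol\beta-\mathbf p^\circ|\asymp|\Sigma(\mathbf p^\circ)\mathbf e|,\qquad|\boldsymbol\beta-\mathbf p^\circ-\Sigma(\mathbf p^\circ)\mathbf e|\le C\varrho\,|\Sigma(\mathbf p^\circ)\mathbf e|.$$

*The constants depend only on $f$, $r$ and $\epsilon$. They are uniform over $f_\lambda$ and $f_\lambda^*$ for bounded $\lambda$.*

*Proof of Lemma 1.* The criterion is strictly convex. Its partial derivatives are $-H_j(\beta_j)$, where $H_j(s)=\int\psi(\log(y_j/s))dw$ is strictly decreasing. For $c>0$, the equation $H_j(\beta_j)=\psi(\log c)$ has a unique solution, which lies in $[\epsilon/c,1/c]$ and is continuous in $c$. Some $c\in[r\epsilon,r]$ therefore gives $\sum_j\beta_j=1$. This $\boldsymbol\beta$ is the minimizer, and $\beta_j\ge\epsilon/r$.

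By the mean value theorem, $\beta_j-p_j^\circ=v_j\{e_j-\psi(\log c)\}$, where

$$\frac1{v_j}=\frac1{s_j}\int\psi'(\log(y_j/s_j))\,dw$$

for some $s_j$ between $\beta_j$ and $p_j^\circ$. Summing over $j$ eliminates $c$ and gives $\boldsymbol\beta-\mathbf p^\circ=\Sigma(\mathbf v)\mathbf e$.

The $v_j$ are bounded above and away from zero. Hence $|\Sigma(\mathbf v)\mathbf e|$ and $|\Sigma(\mathbf p^\circ)\mathbf e|$ are both comparable to the distance of $\mathbf e$ from the constant vectors, which proves the first assertion. Also $\mathbf e=O(\varrho)$, so $\boldsymbol\beta-\mathbf p^\circ=O(\varrho)$ and $\mathbf v-\mathbf p^\circ=O(\varrho)$. The matrix $\Sigma(\mathbf v)-\Sigma(\mathbf p^\circ)$ is thus $O(\varrho)$ and annihilates constants, which proves the second. ∎

**Lemma 2** *For a generator of index $\lambda$, $2\Sigma\mathbf E_2=\mathbf p''+\lambda\boldsymbol\eta$. A nonconstant $\lambda$-geodesic is analytic, has exactly $m\ge2$ distinct scores at every point, and satisfies $I>0$ and*

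$$\ell_j'=q-a\ell_j^2,\qquad I'=bT.\tag{11}$$

*On such a curve,*

$$E_{4j}\simeq\tfrac1{12}aq'\ell_j+\tfrac32\kappa_3q\ell_j^2+\kappa_4\ell_j^4.\tag{12}$$

*If also $\kappa_4=0$, then*

$$\begin{aligned}E_{6j}\simeq{}&\frac{4aq'''+6a^2qq'}{720}\ell_j+\frac{\kappa_3}8\ell_j^2(q''+aq^2+2aq'\ell_j)\\&+\frac{\kappa_3}2q\ell_j(q'+aq\ell_j)+\frac52\kappa_5q\ell_j^4+\kappa_6\ell_j^6.\end{aligned}\tag{13}$$

*Proof of Lemma 2.* Put $W_{kj}=\partial_t^kW_j(x,0)$. Since $\partial_tW_j=\ell_j(x+t)p_j(x+t)^a/p_j(x)^a$, we have

$$W_{1j}=\ell_j,\qquad W_{k+1,j}=W_{kj}'+a\ell_jW_{kj}.$$

Thus $2E_{2j}=\ell_j'+a\ell_j^2=p_j''/p_j+\lambda\ell_j^2$. Its mean under $\mathbf p$ is $q$, which gives the first assertion and the first equation of (11). The second follows from $I'=T+2\sum_jp_j\ell_j\ell_j'$ and $\sum_jp_j\ell_j=0$.

Solutions of the analytic system (3) are analytic. The scores solve the same first-order equation, so two of them agree everywhere or nowhere. If all agreed, they would vanish and $\mathbf p$ would be constant. Hence $m\ge2$ and $I>0$.

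By (11), the recursion sends $B+C\ell_j$ to $(B'+qC)+(C'+aB)\ell_j$. Starting from $W_{2j}=q$, we obtain

$$W_{3j}=q'+aq\ell_j,\qquad W_{4j}=q''+aq^2+2aq'\ell_j,$$

$$W_{5j}=q'''+4aqq'+(3aq''+a^2q^2)\ell_j,\qquad W_{6j}\simeq(4aq'''+6a^2qq')\ell_j.$$

Substituting $W_j=\sum_kW_{kj}t^k/k!$ into (2) gives (12) and (13). ∎

**Lemma 3** *Let $\mathbf p$ be a nonconstant $\lambda$-geodesic, let $k\ge3$, and let $c_0,c_1,c_2$ be constants. If*

$$c_0\ell_j^k+c_1I\ell_j^{k-2}+c_2T\ell_j^{k-3}\simeq0$$

*on an interval, then $c_0=0$.*

*Proof of Lemma 3.* We continue the relation to the boundary of the simplex, using the known description of geodesics as projected straight lines [3]. Fix $x_0$ inside the interval, and put $s_j=\ell_j(x_0)$. These numbers take both signs.

If $a\ne0$, then (11) shows that every $u_j=p_j^a$ solves $u''=aqu$. Let $U_0,U_1$ be the solutions with initial data $(1,0)$ and $(0,1)$ at $x_0$. Then $u_j=u_j(x_0)(U_0+as_jU_1)$. In the local coordinate $\tau=U_1/U_0$, the curve is therefore

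$$P_j(\tau)\propto p_j(x_0)(1+as_j\tau)^{1/a}.$$

If $a=0$, the differences of the scores are constant, and $P_j(\tau)\propto p_j(x_0)e^{s_j\tau}$ with $\tau=x-x_0$.

The relation is homogeneous of degree $k$ in the scores. It thus remains true when $\ell_j$, $I$ and $T$ are computed with respect to $\tau$, as we now do. By analyticity it holds on $[0,\tau^*)$, where $\tau^*$ is the first positive zero of some $1+as_j\tau$, or $\tau^*=\infty$ if $a=0$. Here

$$\ell_j=z_j-\sum_iP_iz_i,\qquad z_j=\frac{s_j}{1+as_j\tau},$$

and $I$ is the variance of the $z_j$ under $\mathbf P$.

Put $M=\max_j|\ell_j|$, which is at least half the range of the $z_j$. We claim that $I/M^2\to0$ as $\tau\to\tau^*$. If $a=0$, the range is a positive constant and $\mathbf P$ concentrates on the largest $s_j$, so $I\to0$. If $a\ne0$, the categories with $1+as_j\tau^*=0$ share a value $z$ with $|z|\to\infty$, while the other $z_j$ stay bounded. Their total probability tends to 0 if $a>0$ and to 1 if $a<0$. Hence $I=o(z^2)$, and the claim follows.

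Finally, $|T|\le MI$ and $\min_j\ell_j^2\le I$. Divide the left side of the relation by $M^k$. Its absolute value tends to $|c_0|$ at an index maximizing $|\ell_j|$, and to zero at an index minimizing $|\ell_j|$. Therefore $c_0=0$. ∎

**Lemma 4** *A nonconstant $\lambda$-geodesic with $aq'=0$ on an interval has one of the forms* (i)–(iii). *Curves of form* (iii) *exist if and only if $k\le r-1$.*

*Proof of Lemma 4.* If $a=1$, then (3) gives (i). If $a=0$, then (11) gives (ii). Otherwise $I$ is a positive constant, by analyticity. The functions $u_j=p_j^a$ solve $u_j''=a\lambda Iu_j$ and so extend to the real line. Put $s=1/a$, and let $U\supset[0,1]$ be the largest open interval on which all $u_j$ are positive. By analyticity, throughout $U$,

$$\sum_ju_j^s=1,\qquad\sum_ju_j^{s-2}(u_j')^2=a^2I.$$

Suppose that $a<0$ or $a>1$, so that $s<1$ and $a\lambda>0$. At a finite endpoint of $U$, some $u_j$ would have a simple zero, and the second sum would be unbounded. Hence $U$ is the whole line. Each $u_j$ is a combination of two real exponentials $e^{\pm\omega x}$ with $\omega>0$, and so it tends to $0$ or $\infty$ as $x\to\infty$. This contradicts the first identity.

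Thus $0<a<1$, and $u_j=c_j^a\cos(\omega x-\theta_j)$ with $\omega^2=-a\lambda I$. We may choose $c_j>0$ and $|\omega x-\theta_j|<\pi/2$ on $U$. Let $x^*$ be the right endpoint of $U$. The $u_j$ that vanish there are positive multiples of $\sin\omega(x^*-x)$, and the other $u_j^s$ are analytic at $x^*$. By the first identity, $\sin^s(\omega y)$ extends analytically from $y>0$ across zero. Hence $s$ is an integer, and the identity holds on the whole line. Replacing $x$ by $x+\pi/\omega$ shows that $s=2k$ is even. Since

$$\cos^{2k}y=4^{-k}\sum_{|\nu|\le k}\binom{2k}{k+\nu}e^{2\mathrm i\nu y},$$

the identity is equivalent to (4).

The last assertion is classical [12, 15], and we recall the argument. If there are at most $k$ distinct points $e^{2\mathrm i\theta_j}$, then (4) contains a nonsingular homogeneous Vandermonde system for their total weights. This is impossible because the weights are positive. Conversely, if $k\le r-1$, take equal $c_j$, any $0<\omega<\pi/r$, and $\theta_j=\omega/2+\pi\{j-(r+1)/2\}/r$. ∎

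**Lemma 5** *For a design point $x\in J$ and $0<h\le\delta$, put*

$$w_i=\frac{\phi_h(x_i-x)}{\sum_l\phi_h(x_l-x)},\qquad S_h=\sum_iw_i^2,\qquad\mathbf e(x)=\sum_iw_iG(\mathbf W(x,x_i-x)).$$

*Under Assumptions 1 and 2, for a $C^2$ curve in $\mathcal S$,*

$$\mathcal R_n(f,h)\le C\{\|\Sigma\mathbf e\|_K^2+(nh)^{-1}\},\tag{14}$$

*and, uniformly in $h\le1/\log n$,*

$$\mathcal R_n(f,h)=(1+o(1))\{\|\Sigma\mathbf e\|_K^2+VS_h/N\}.\tag{15}$$

*Both statements are uniform over $f_\lambda$ and $f_\lambda^*$ for bounded $\lambda$. The constant $C$ depends on $\mathbf p$ only through bounds on $\|\mathbf p\|_{C^2}$ and $1/\min_{j,x}p_j(x)$.*

*Proof of Lemma 5.* The quantity $S_h$ does not depend on $x$, and $1/K\le S_h\le C/(Kh)$. Put $\boldsymbol\xi_i=\bar{\mathbf Y}_i-E\bar{\mathbf Y}_i$. Assumption 1 gives

$$E\bar{\mathbf Y}_i=\mathbf p(x_i)+O(K^{-2}),\qquad N\,\mathrm{Cov}(\boldsymbol\xi_i)=\Sigma(\mathbf p(x_i))+O(K^{-1}),\qquad E|\boldsymbol\xi_i|^4=O(N^{-2}).$$

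Let $\Omega$ be the event $\max_i|\bar{\mathbf Y}_i-\mathbf p(x_i)|\le N^{-1/3}$. By Hoeffding's inequality, $\Pr(\Omega^c)=o(1/n)$.

On $\Omega$, apply Lemma 1 to the data, with $\mathbf p^\circ=\mathbf p(x)$ and $\varrho=O(h+N^{-1/3})$. By Taylor's theorem, the vector called $\mathbf e$ in that lemma equals $\mathbf e(x)+\mathbf Z+\mathbf Q$, where

$$\mathbf Z=\sum_iw_iD_i\boldsymbol\xi_i,\qquad|\mathbf Q|\le C\Big(K^{-2}+\sum_iw_i|\boldsymbol\xi_i|^2\Big),$$

and the matrices $D_i=\mathrm{diag}(1/p_j(x))+O(h)$ are nonrandom. Thus $E(|\mathbf Q|^21_\Omega)=O(K^{-4}+N^{-2})=o(1/n)$.

The coordinates of $\boldsymbol\xi_i$ sum to zero, so $\Sigma\,\mathrm{diag}(1/p_j(x))\boldsymbol\xi_i=\boldsymbol\xi_i$. By independence,

$$E|\Sigma(\mathbf e+\mathbf Z)|^2=|\Sigma\mathbf e|^2+\{\mathrm{tr}\,\Sigma+O(h+K^{-1})\}S_h/N.$$

The estimator, $\mathbf e$ and $\mathbf Z$ are bounded, so $\Omega^c$ contributes $o(1/n)$ to each mean square. Since $S_h/N\ge1/n$, Minkowski's inequality shows that $\mathbf Q$ is negligible too. After averaging over the design points in $J$, the two assertions of Lemma 1 give (14) and (15), respectively. ∎
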